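\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\K}{\mathbb{K}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\begin{frontmatter}

\title{Spectral decomposition of $(\star,\epsilon_1,\epsilon_2)$-structured matrix polynomials of arbitrary rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a spectral decomposition of every real or complex $(\star,\epsilon_1,\epsilon_2)$-structured matrix polynomial $P(\lambda)=\sum_{j=0}^k\lambda^jA_j$ with $k\geq2$. No coefficient is assumed to be nonsingular, and $\det P(\lambda)$ may vanish identically. Standard pairs are extended so as to contain a minimal basis of the null space. A pair belongs to a structured polynomial exactly when $k-1$ orthogonality relations and two nonsingularity conditions can be met by a parameter matrix $\Gamma$ and a new parameter $Z$, and one explicit formula then gives all such polynomials. We show that $\Gamma$ is determined by the polynomial and the pair, and we describe exactly the freedom added by $Z$. The decomposition of Zhao, Yuan and Liu, which needs $A_k$ or $A_0$ to be nonsingular, is a special case.
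\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\K$ be $\mathbb{R}$ or $\mathbb{C}$, let $\star$ stand for the transpose $T$ or the conjugate transpose $H$, and fix $\epsilon_1,\epsilon_2\in\{1,-1\}$ and an integer $k\geq2$. The matrix polynomial
\begin{equation}\label{P}
P(\lambda)=\sum_{j=0}^k\lambda^jA_j,\qquad A_j\in\K^{n\times n},
\end{equation}
is called $(\star,\epsilon_1,\epsilon_2)$-structured, or simply \emph{structured}, if $A_j^\star=\epsilon_1A_j$ for even $j$ and $A_j^\star=\epsilon_2A_j$ for odd $j$. This covers eight classes: the symmetric, skew-symmetric, Hermitian and skew-Hermitian polynomials, and the $\star$-even and $\star$-odd ones. We allow $A_k=0$. We call $P(\lambda)$ \emph{regular} if $\det P(\lambda)\not\equiv0$, and \emph{singular} otherwise. A spectral decomposition expresses the coefficients through eigenvalues, Jordan chains and some parameters in such a way that the structure holds automatically. It is a common starting point for structured inverse eigenvalue problems and model updating.

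Gohberg, Lancaster and Rodman described regular matrix polynomials by standard and decomposable pairs \cite{GLR} (see also \cite{CP}), and monic Hermitian ones by selfadjoint triples \cite{GLR80}. For real quadratic polynomials with a nonsingular leading coefficient, Chu and Xu \cite{CX} obtained the spectral decomposition in the symmetric case, and Jia and Wei \cite{JW} in the gyroscopic case. Palindromic quadratics are treated in \cite{ZWM}. Al-Ammari and Tisseur \cite{AT} studied structured standard triples in any degree, again for nonsingular $A_k$. The work closest to ours is that of Zhao, Yuan and Liu \cite{ZYL}, who handle the eight classes at once. For nonsingular $A_k$, their Theorem 2.2 characterizes the standard pairs $(X,J)$ of structured polynomials by the existence of a nonsingular $\Gamma$ with
\begin{equation}\label{old}
\Gamma^\star=\epsilon_2\Gamma,\qquad \Gamma J^\star=\epsilon_1\epsilon_2J\Gamma,\qquad XJ^r\Gamma X^\star=0\quad(r=0,\ldots,k-2),
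\end{equation}
and it recovers the coefficients from $X$, $J$ and $\Gamma$. By reversal they also cover singular $A_k$ when $A_0$ is nonsingular. Such polynomials are called singular in \cite{ZYL}, but they are regular in our terminology.

\begin{table}[t]
\footnotesize
\caption{Hypotheses of structured spectral decompositions}\label{tab}
\begin{center}
\begin{tabular}{|l|l|l|l|}\hline
Reference & structures & $k$ & hypothesis\\ \hline
\cite{GLR80} & Hermitian & any & $A_k=I$\\
\cite{CX,JW} & real symmetric, real $T$-even & $2$ & $\det A_2\neq0$\\
\cite{AT} & Hermitian, symmetric, even, odd, (anti)palindromic & any & $\det A_k\neq0$\\
\cite{ZYL} & all eight classes & $\geq2$ & $\det A_k\neq0$ or $\det A_0\neq0$\\
Theorem \ref{main} & all eight classes & $\geq2$ & none\\ \hline
\end{tabular}
\end{center}
\end{table}

Each structured decomposition in the earlier rows of Table \ref{tab} needs an invertible coefficient, and this excludes whole families. A skew-symmetric polynomial of odd size is always singular. A $T$-odd polynomial with $n$ odd and $k$ even always has $\det A_0=\det A_k=0$. For a regular polynomial, a shift of $\lambda$ sometimes restores the hypothesis. This fails in the $T$-even and $T$-odd classes, because the only M\"obius maps commuting with $\lambda\mapsto-\lambda$ are $c\lambda$ and $c/\lambda$. For a singular polynomial no change of variable helps, since there is no resolvent. Its spectral data can be described by minimal bases \cite{Forney} together with the zero module \cite{WS} or root polynomials \cite{DN}, and the possible elementary divisors and minimal indices of unstructured polynomials are determined in \cite{DDV}. To our knowledge, however, no counterpart of (\ref{old}) has been given for singular polynomials.

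In this paper we remove the nonsingularity hypotheses altogether. Our contributions can be summarized as follows.

(i) Every structured polynomial (\ref{P}) has a standard pair in the sense of Definition \ref{def}. Theorem \ref{main} characterizes these pairs by $k-1$ relations of the same shape as (\ref{old}), and it gives the coefficients of all structured polynomials with a given standard pair. The new ingredient is a parameter $Z$, which attaches a chain of $\eta_i+k-1$ vectors to each minimal index $\eta_i$.

(ii) The structures of the parameters are determined. The matrix $\Gamma$ is unique, and it changes by congruence with the pair (Theorem \ref{thm-gamma}). Theorem \ref{thm-Z} tells when $Z$ exists and which freedom it carries. In contrast with the regular case, $(X,J,\Gamma)$ need not determine the polynomial, so $Z$ cannot be omitted. Finally, the $k-1$ relations are independent (Theorem \ref{thm-indep}).

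We use the following notation. Put $\epsilon=\epsilon_1\epsilon_2$. For a rational matrix $R$, let $R^\sim$ be obtained by applying $\star$, with $\lambda$ left unconjugated, and then replacing $\lambda$ by $\epsilon\lambda$. Thus $(R_1R_2)^\sim=R_2^\sim R_1^\sim$, and $P$ is structured if and only if $P^\sim=\epsilon_1P$. A rational matrix with this property is also called structured. The reversal $Q(\lambda)=\lambda^kP(1/\lambda)$ is $(\star,\epsilon^k\epsilon_1,\epsilon^k\epsilon_2)$-structured, and its elementary divisors at $0$ are the infinite elementary divisors of $P$. Ranks and kernels of rational matrices are taken over $\K(\lambda)$. The coefficients of $R$ are those of its Laurent expansion at infinity, $[R]_+$ is its polynomial part, and $R=O(\lambda^m)$ means that no power above $\lambda^m$ occurs. A block column is denoted by $\col$. Blocks may have no rows or no columns.

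\section{The spectral decomposition}

We first extend standard pairs to polynomials of any rank. Next we introduce the parameters and attach to them a rational matrix $G$, which takes over the role of the resolvent. The decomposition is proved in the third subsection.

\subsection{Standard pairs}

Two known facts will be used. First, every subspace of $\K(\lambda)^n$ has a minimal basis. A polynomial matrix is a minimal basis of its column space if and only if it has a polynomial left inverse and the leading coefficients of its columns are linearly independent \cite{Forney}. The column degrees of a minimal basis of $\ker P$ are the right minimal indices of $P$.

Second, by the index sum theorem \cite{DDM}, the degrees of all finite and infinite elementary divisors of $P$ and all its left and right minimal indices add up to $k\rank P$. Let $P$ be structured of rank $n-p$, with right minimal indices $\eta_1,\ldots,\eta_p$, and let $a$ and $b$ be the total degrees of its finite and infinite elementary divisors. Since $\sim$ turns right minimal bases into left ones, we have
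\begin{equation}\label{sum}
a+b+2(\eta_1+\cdots+\eta_p)=k(n-p).
\end{equation}

Accordingly, and with no polynomial given, a \emph{pair} $(X,J)$ will consist of
$$J=(J_F,J_\infty,\eta_1,\ldots,\eta_p),\qquad X=[X_F,X_\infty,X_1,\ldots,X_p].$$
Here $a,b,p,\eta_i$ are nonnegative integers satisfying (\ref{sum}), $J_F\in\K^{a\times a}$, the matrix $J_\infty\in\K^{b\times b}$ is nilpotent, $X_F\in\K^{n\times a}$, $X_\infty\in\K^{n\times b}$, and $X_i=[x_{i,0},\ldots,x_{i,\eta_i}]\in\K^{n\times(\eta_i+1)}$. Put
$$x_i(\lambda)=\sum_{t=0}^{\eta_i}\lambda^tx_{i,t},\qquad N(\lambda)=[x_1(\lambda),\ldots,x_p(\lambda)].$$
For $0\leq j\leq l$ let $S_m^{j,l}=[0_{m\times j},\,I_m,\,0_{m\times(l-j)}]$, and define
\begin{equation}\label{XL}
X_L=\col\Bigl(\bigl[X_FJ_F^j,\ X_\infty J_\infty^{k-1-j},\ X_1S_{\eta_1+1}^{j,k-1},\ldots,X_pS_{\eta_p+1}^{j,k-1}\bigr]\Bigr)_{j=0}^{k-1}.
\end{equation}

\begin{definition}\label{def}
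A pair $(X,J)$ is a standard pair of the structured polynomial $P(\lambda)$ in (\ref{P}) if $\rank P=n-p$, the matrix $X_L$ has full column rank, and
\begin{equation}\label{chains}
\sum_{j=0}^kA_jX_FJ_F^j=0,\qquad \sum_{j=0}^kA_jX_\infty J_\infty^{k-j}=0,\qquad P(\lambda)N(\lambda)=0.
\end{equation}
\end{definition}

For $p=b=0$ this is the classical standard pair used in \cite{ZYL}. For $p=0$ it is a decomposable pair in the sense of \cite[Chapter 7]{GLR}.

We need a second description of these data. Let $\cR$ be either $\K[\lambda]$ or the ring $\cR_0$ of rational functions with no pole at $0$, and write $\equiv$ for entrywise congruence modulo $\cR$. Every rational matrix is congruent to a unique \emph{principal part}, by which we mean a strictly proper matrix that, if $\cR=\cR_0$, has no pole other than $0$. Let $J_0$ be a square matrix, nilpotent if $\cR=\cR_0$. Then $(\lambda I-J_0)^{-1}$ is a principal part, and $\lambda^j(\lambda I-J_0)^{-1}\equiv J_0^j(\lambda I-J_0)^{-1}$. Hence, for a constant $Y$ and a polynomial $\sum_j\lambda^jB_j$,
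\begin{equation}\label{rule}
\Bigl(\sum_j\lambda^jB_j\Bigr)Y(\lambda I-J_0)^{-1}\equiv\Bigl(\sum_jB_jYJ_0^j\Bigr)(\lambda I-J_0)^{-1},
\end{equation}
and the analogous rule holds for right factors. Following Wyman and Sain \cite{WS}, consider the zero module
$$\mathcal{V}=\{v\in\K(\lambda)^n:\ Pv\in\cR^n\}\big/(\cR^n+\ker P).$$
We call $(Y,J_0)$ an \emph{$\cR$-Jordan pair} of $P$ if $c\mapsto Y(\lambda I-J_0)^{-1}c$ induces a linear bijection from the constant vectors onto $\mathcal{V}$. In that case $J_0$ represents multiplication by $\lambda$ on $\mathcal{V}$. A pair $(X,J)$ is \emph{complete} for $P$ if
\begin{itemize}
\item $(X_F,J_F)$ is a $\K[\lambda]$-Jordan pair of $P$,
\item $(X_\infty,J_\infty)$ is an $\cR_0$-Jordan pair of $Q$, and
\item $N$ is a minimal basis of $\ker P$ with column degrees $\eta_1,\ldots,\eta_p$.
\end{itemize}

\begin{lemma}\label{lem-complete}
Let $P(\lambda)$ be structured.

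{\rm(1)} $P$ has a complete pair, and every complete pair satisfies (\ref{chains}).

{\rm(2)} For any pair such that $X_L$ has full column rank, $N$ is a minimal basis with column degrees $\eta_1,\ldots,\eta_p$.

{\rm(3)} Every standard pair of $P$ is complete.
\end{lemma}

\begin{proof}
(1) Let $P=B_1\diag(\delta_1,\ldots,\delta_{n-p},0,\ldots,0)B_2$ be a Smith decomposition, and let $w_i$ be the $i$th column of $B_2^{-1}$. Then $Pv\in\cR^n$ if and only if $v\in\sum_{i\leq n-p}\cR w_i/\delta_i+\ker P$. Moreover, $\sum_if_iw_i/\delta_i$ lies in $\cR^n+\ker P$ if and only if every $f_i/\delta_i$ lies in $\cR$. Hence $\mathcal{V}\cong\bigoplus_i\cR/\delta_i\cR$, and the principal parts of the vectors in $\sum_i\cR w_i/\delta_i$ form a space which is mapped bijectively onto $\mathcal{V}$.

Let the columns of $B$ be a basis of this space. The principal part of $\lambda B$ equals $BJ_0$ for some $J_0$, and it differs from $\lambda B$ by a constant matrix $Y$. Thus $B=Y(\lambda I-J_0)^{-1}$. If $\cR=\cR_0$, then $J_0$ is nilpotent, because $BJ_0^m\equiv\lambda^mB\equiv0$ for large $m$. So Jordan pairs exist.

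Apply this to $P$ over $\K[\lambda]$ and to $Q$ over $\cR_0$, and add a minimal basis of $\ker P$. The dimensions of the two zero modules are the total degrees of the finite and infinite elementary divisors, so (\ref{sum}) holds and we have a complete pair. For any complete pair, (\ref{chains}) follows from (\ref{rule}).

(2) Let $y(\lambda)=\sum_{j=0}^{k-1}\lambda^jy_j$ be a row vector. The row $[y_0,\ldots,y_{k-1}]X_L$ consists of
\begin{equation}\label{rows}
\sum_jy_jX_FJ_F^j,\qquad \sum_jy_jX_\infty J_\infty^{k-1-j},\qquad\text{and the coefficients of }\lambda^0,\ldots,\lambda^{\eta_i+k-1}\text{ in each }yx_i .
\end{equation}
As $X_L$ has full column rank, these entries can be prescribed at will. Prescribing $yN=e_i^T$ for each $i$ gives a polynomial left inverse of $N$. Prescribing $yN=\lambda^{\eta_i+k-1}e_i^T$ gives $y_{k-1}[x_{1,\eta_1},\ldots,x_{p,\eta_p}]=e_i^T$, so the vectors $x_{i,\eta_i}$ are linearly independent.

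(3) By (2) and $\rank P=n-p$, the matrix $N$ is a minimal basis of $\ker P$. By (\ref{chains}) and (\ref{rule}), $c\mapsto X_F(\lambda I-J_F)^{-1}c$ induces a map into the zero module of $P$ over $\K[\lambda]$. Let $c$ be in its kernel, and let $u$ be any constant row. By (\ref{rows}) there is a $y$ with $\sum_jy_jX_FJ_F^j=u$ and $yN=0$. Then
$$0\equiv yX_F(\lambda I-J_F)^{-1}c\equiv u(\lambda I-J_F)^{-1}c,$$
which forces $uc=0$. Hence $c=0$, and the map is injective. The same argument, with $Q$, $\cR_0$ and $\lambda^{k-1}y(1/\lambda)$, applies to $(X_\infty,J_\infty)$. Thus $a$ and $b$ do not exceed the dimensions of the two zero modules. By the index sum theorem and (\ref{sum}), these dimensions add up to $a+b$. Therefore both maps are bijective.
\end{proof}

The next lemma produces the parameter matrix. Its middle step, which derives a symmetry from the uniqueness of minimal realizations, is a classical device; compare \cite{YT,GLR80,AT}. We use the state space isomorphism theorem \cite{Kailath}: if $C_1(\lambda I-M_1)^{-1}B_1=C_2(\lambda I-M_2)^{-1}B_2$ and both realizations are controllable and observable, then exactly one nonsingular $\Gamma_0$ satisfies $M_1\Gamma_0=\Gamma_0M_2$, $B_1=\Gamma_0B_2$ and $C_1\Gamma_0=C_2$. Note also that the relations
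\begin{equation}\label{sym}
\Gamma_0^\star=\epsilon_2\Gamma_0,\qquad \Gamma_0J_0^\star=\epsilon J_0\Gamma_0
\end{equation}
give $\Gamma_0(\epsilon\lambda I-J_0^\star)^{-1}=\epsilon(\lambda I-J_0)^{-1}\Gamma_0$, so they make $Y(\lambda I-J_0)^{-1}\Gamma_0Y^\star$ structured.

\begin{lemma}\label{lem-local}
Let $(Y,J_0)$ be an $\cR$-Jordan pair of a structured polynomial $P$. Then there exist a nonsingular $\Gamma_0$ satisfying (\ref{sym}) and a structured rational matrix $G_0$ such that
$$PG_0P=P,\qquad G_0\equiv Y(\lambda I-J_0)^{-1}\Gamma_0Y^\star.$$
\end{lemma}

\begin{proof}
Let $m=\rank P$. In the Smith decomposition above, let $L$ consist of the first $m$ rows of $B_2$ and $C$ of the first $m$ columns of $B_2^{-1}$. Then $LC=I$, $\ker L=\ker P$ and $P=PCL$. Since $P$ is structured, it follows that $P=L^\sim P_0L$, where $P_0=C^\sim PC$ is regular and structured.

Now $Pv\in\cR^n$ if and only if $P_0Lv\in\cR^m$, and $v\in\cR^n+\ker P$ if and only if $Lv\in\cR^m$. So $L$ maps $\mathcal{V}$ bijectively onto $P_0^{-1}\cR^m/\cR^m$. Write $L=\sum_j\lambda^jL_j$ and put $Y_1=\sum_jL_jYJ_0^j$. By (\ref{rule}), $c\mapsto Y_1(\lambda I-J_0)^{-1}c$ is a bijection onto $P_0^{-1}\cR^m/\cR^m$. Hence $(Y_1,J_0)$ is observable, and
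$$P_0^{-1}\equiv Y_1(\lambda I-J_0)^{-1}B$$
for a constant matrix $B$. Every class in $P_0^{-1}\cR^m/\cR^m$ contains a vector $P_0^{-1}f$ with $f=\sum_j\lambda^jf_j$ polynomial (for $\cR_0$, truncate the Taylor series). This class corresponds to $c=\sum_jJ_0^jBf_j$. So $(J_0,B)$ is controllable.

Taking principal parts in $P_0^{-1}=\epsilon_1(P_0^{-1})^\sim$, we get
$$Y_1(\lambda I-J_0)^{-1}B=\epsilon_2B^\star(\lambda I-\epsilon J_0^\star)^{-1}Y_1^\star .$$
Both realizations are controllable and observable. So there is exactly one nonsingular $\Gamma_0$ with
$$J_0\Gamma_0=\epsilon\Gamma_0J_0^\star,\qquad B=\Gamma_0Y_1^\star,\qquad Y_1\Gamma_0=\epsilon_2B^\star .$$
Applying $\star$ shows that $\epsilon_2\Gamma_0^\star$ solves the same three equations. This proves (\ref{sym}).

Put $R=Y(\lambda I-J_0)^{-1}\Gamma_0Y^\star$. Using (\ref{rule}) on both sides, and then $\epsilon^jJ_0^j\Gamma_0=\Gamma_0(J_0^\star)^j$, we obtain
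$$LRL^\sim\equiv Y_1(\lambda I-J_0)^{-1}\sum_j\epsilon^jJ_0^j\Gamma_0Y^\star L_j^\star=Y_1(\lambda I-J_0)^{-1}\Gamma_0Y_1^\star\equiv P_0^{-1}.$$
Hence $G_0=R+C(P_0^{-1}-LRL^\sim)C^\sim$ is structured and congruent to $R$. It satisfies $LG_0L^\sim=P_0^{-1}$, and so $PG_0P=P$.
\end{proof}

\subsection{The parameters and a generalized inverse}

Fix a pair $(X,J)$. The first parameter is a matrix
$$Z=[Z_1,\ldots,Z_p],\qquad Z_i=[z_{i,0},\ldots,z_{i,\eta_i+k-2}]\in\K^{n\times(\eta_i+k-1)}.$$
By (\ref{sum}), the matrix $W=[X,Z]$ has size $n\times kn$, whatever the rank. The second parameter is a matrix of order $kn$ of the form
\begin{equation}\label{Gamma}
\Gamma=\diag\left(\Gamma_F,\ \Gamma_\infty,\ \begin{bmatrix}0&\epsilon_2\bigoplus_i\Delta_{\eta_i+k-1}\\ \bigoplus_i\Delta_{\eta_i+1}&0\end{bmatrix}\right),\qquad \Delta_m=\diag(1,\epsilon,\ldots,\epsilon^{m-1}).
\end{equation}
Let $\mathcal{S}_J$ be the set of matrices (\ref{Gamma}) with
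\begin{equation}\label{SJ}
\Gamma_F^\star=\epsilon_2\Gamma_F,\quad \Gamma_FJ_F^\star=\epsilon J_F\Gamma_F,\qquad
\Gamma_\infty^\star=\epsilon^k\epsilon_2\Gamma_\infty,\quad \Gamma_\infty J_\infty^\star=\epsilon J_\infty\Gamma_\infty .
\end{equation}
The powers of $J$ and the pencil $\lambda I-J$ of the classical theory are replaced by the following matrices of order $kn$, which depend only on $J$:
\begin{align*}
\Theta_j&=\diag\Bigl(J_F^j,\ J_\infty^{k-1-j},\ \bigoplus_iS_{\eta_i+1}^{j,k-1},\ \bigoplus_i(S_{\eta_i}^{j,k-1})^T\Bigr),&&j=0,\ldots,k-1,\\
\Omega_r&=\diag\Bigl(J_F^r,\ -J_\infty^{k-2-r},\ \bigoplus_iS_{\eta_i+1}^{r,k-2},\ \bigoplus_i(S_{\eta_i+1}^{r,k-2})^T\Bigr),&&r=0,\ldots,k-2,\\
E&=\diag\Bigl(I_a,\ -J_\infty,\ \bigoplus_iS_{\eta_i+k-1}^{0,1},\ \bigoplus_i(S_{\eta_i}^{0,1})^T\Bigr),\\
F&=\diag\Bigl(J_F,\ -I_b,\ \bigoplus_iS_{\eta_i+k-1}^{1,1},\ \bigoplus_i(S_{\eta_i}^{1,1})^T\Bigr).
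\end{align*}
We refer to the four diagonal blocks as the four groups. The last two groups of $\lambda E-F$ consist of singular Kronecker blocks. From $S_m^{j,l}S_{m+l}^{j',l'}=S_m^{j+j',l+l'}$ we get
\begin{equation}\label{OE}
\Omega_rE=\Theta_r,\qquad \Omega_rF=\Theta_{r+1},\qquad r=0,\ldots,k-2.
\end{equation}
Put
$$W_L=\col(W\Theta_j)_{j=0}^{k-1}\in\K^{kn\times kn},\qquad \Lambda=\col(\lambda^jI_n)_{j=0}^{k-1}.$$
The matrix $W_L$ consists of $X_L$ followed by $\eta_1+\cdots+\eta_p$ further columns. The \emph{orthogonality relations} are
\begin{equation}\label{orth}
W\Omega_r\Gamma W^\star=0,\qquad r=0,\ldots,k-2.
\end{equation}
They are linear over $\mathbb{R}$ in $(\Gamma_F,\Gamma_\infty,Z)$, since
\begin{equation}\label{orth2}
W\Omega_r\Gamma W^\star=X_FJ_F^r\Gamma_FX_F^\star-X_\infty J_\infty^{k-2-r}\Gamma_\infty X_\infty^\star
+\sum_{i=1}^p\sum_{t=0}^{\eta_i}\epsilon^t\bigl(z_{i,r+t}x_{i,t}^\star+\epsilon_2\epsilon^rx_{i,t}z_{i,r+t}^\star\bigr).
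\end{equation}

For $\Gamma\in\mathcal{S}_J$ we encode these relations in rational matrices. Let
$$z_i(\lambda)=\sum_{t=0}^{\eta_i+k-2}\lambda^{-t-1}z_{i,t},\qquad M=[z_1(\lambda),\ldots,z_p(\lambda)],$$
and write $\langle B\rangle=BN^\sim+\epsilon_1NB^\sim$ for any rational $n\times p$ matrix $B$. Define
\begin{equation}\label{G}
\begin{aligned}
R_F&=X_F(\lambda I-J_F)^{-1}\Gamma_FX_F^\star,\qquad& R_\infty&=\lambda^{1-k}X_\infty(I-\lambda J_\infty)^{-1}\Gamma_\infty X_\infty^\star,\\
\Phi&=R_F-R_\infty+\langle M\rangle,& G&=R_F-[\Phi]_+ .
\end{aligned}
\end{equation}
Note that $R_\infty=\lambda^{-k}X_\infty(\lambda^{-1}I-J_\infty)^{-1}\Gamma_\infty X_\infty^\star$. By (\ref{SJ}), all four matrices in (\ref{G}) are structured. For $0\leq r\leq k-2$, the coefficient of $\lambda^{-r-1}$ in $\Phi$ is the right side of (\ref{orth2}). Hence
\begin{equation}\label{gap}
(\ref{orth})\text{ holds}\quad\Longleftrightarrow\quad \Phi-[\Phi]_+=O(\lambda^{-k}).
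\end{equation}

The next lemma explains where $Z$ comes from. A singular polynomial has many generalized inverses, and $Z$ records the difference between one adapted to the finite eigenvalues and one adapted to infinity.

\begin{lemma}\label{lem-glue}
Let $\Gamma\in\mathcal{S}_J$, let $N$ have rank $p$, and let $L$ be a rational matrix whose kernel is the column space of $N$. Suppose that $G_F$ and $G_\infty$ are structured rational matrices such that
$$G_F-R_F\ \text{is a polynomial},\qquad G_\infty-R_\infty=O(\lambda^{-k}),\qquad LG_FL^\sim=LG_\infty L^\sim .$$
Then there is a $Z$ for which (\ref{orth}) holds and $LGL^\sim=LG_FL^\sim$.
\end{lemma}

\begin{proof}
Let $N^\ell$ be a left inverse of $N$, and put $\Pi=NN^\ell$ and $D=G_\infty-G_F$. The matrix $I-\Pi$ vanishes on $\ker L$, so it is a left multiple of $L$. Hence $(I-\Pi)D(I-\Pi)^\sim=0$, that is,
$$D=D\Pi^\sim+\Pi D-\Pi D\Pi^\sim=\langle B\rangle,\qquad B=\bigl(I-\tfrac12\Pi\bigr)D(N^\ell)^\sim .$$
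Split the expansion of $B$ as $B=[B]_++M+B_-$. Here the $i$th column of $M$ contains the powers $\lambda^{-1},\ldots,\lambda^{-(\eta_i+k-1)}$, and the $i$th column of $B_-$ is $O(\lambda^{-\eta_i-k})$. The coefficients of $M$ define $Z$. For this $Z$,
$$\Phi=\bigl(R_F-G_F-\langle[B]_+\rangle\bigr)+\bigl(G_\infty-R_\infty-\langle B_-\rangle\bigr).$$
The first bracket is a polynomial and the second is $O(\lambda^{-k})$. So (\ref{orth}) holds by (\ref{gap}), and $G=G_F+\langle[B]_+\rangle$. The last assertion follows from $LN=0$.
\end{proof}

\begin{lemma}\label{lem-link}
Let $\Gamma\in\mathcal{S}_J$ and $Z$ satisfy (\ref{orth}). For any rational $n\times n$ matrix $P$, the following are equivalent.

{\rm(a)} $W_L$ is nonsingular and $(\lambda E-F)W_L^{-1}\Lambda=\Gamma W^\star P$.

{\rm(b)} $N^\sim P=0$, and $GP+NB=I_n$ for some rational matrix $B$.

\noindent If they hold, then $N$ has rank $p$.
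\end{lemma}

\begin{proof}
Partition vectors of length $kn$ like the columns of $E$. Let $\Xi$ be the $kn\times p$ matrix whose $i$th column is $(1,\lambda,\ldots,\lambda^{\eta_i+k-1})^T$ in the $i$th block of the third group and zero elsewhere. Its columns are a basis of $\ker(\lambda E-F)$, and
\begin{equation}\label{Xi}
W\Theta_j\Xi=\lambda^jN,\qquad j=0,\ldots,k-1.
\end{equation}
In particular, $N$ has rank $p$ if $W_L$ is nonsingular. Let $V$ be the $kn\times n$ matrix whose four groups of rows are
\begin{gather*}
V_F=(\lambda I-J_F)^{-1}\Gamma_FX_F^\star,\qquad V_\infty=(I-\lambda J_\infty)^{-1}\Gamma_\infty X_\infty^\star,\\
v_{i,m}=-\epsilon_1[\lambda^mz_i^\sim]_+\quad(0\leq m\leq\eta_i+k-1),\qquad v'_{i,s}=-[\lambda^{-s-1}x_i^\sim]_+\quad(0\leq s\leq\eta_i-1).
\end{gather*}
We claim that $N^\sim P=0$ implies
\begin{equation}\label{VP}
(\lambda E-F)VP=\Gamma W^\star P,\qquad W\Theta_jVP=\lambda^jGP\quad(j=0,\ldots,k-1).
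\end{equation}

The first identity is clear in the first two groups. For any rational $f$, the difference $[\lambda f]_+-\lambda[f]_+$ is the coefficient of $\lambda^{-1}$ in $f$. Therefore
$$\lambda v_{i,m}-v_{i,m+1}=\epsilon_2\epsilon^mz_{i,m}^\star\quad(0\leq m\leq\eta_i+k-2),\qquad
\lambda v'_{i,s}-v'_{i,s-1}=\epsilon^sx_{i,s}^\star\quad(0\leq s\leq\eta_i),$$
where the defining formula gives $v'_{i,\eta_i}=0$ and $v'_{i,-1}=-x_i^\sim$. The right sides are the remaining rows of $\Gamma W^\star$. The left sides are the remaining rows of $(\lambda E-F)V$, apart from the terms $v'_{i,-1}$, and $v'_{i,-1}P=0$. This proves the first identity.

For the second, the four groups contribute the following terms to $W\Theta_jV$:
\begin{align*}
X_FJ_F^jV_F&=\lambda^jR_F-[\lambda^jR_F]_+, & \sum_{t=0}^{\eta_i}x_{i,t}v_{i,j+t}&=-\epsilon_1[\lambda^jx_iz_i^\sim]_+,\\
X_\infty J_\infty^{k-1-j}V_\infty&=[\lambda^jR_\infty]_+, & \sum_{s=0}^{\eta_i-1}z_{i,j+s}v'_{i,s}&=-[\lambda^jz_ix_i^\sim]_++[\lambda^jz_i]_+x_i^\sim .
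\end{align*}
Their sum over all groups and all $i$ is $\lambda^jR_F-[\lambda^j\Phi]_++[\lambda^jM]_+N^\sim$. By (\ref{gap}) we have $[\lambda^j\Phi]_+=\lambda^j[\Phi]_+$ for $j\leq k-1$. Multiplication by $P$ now gives the second identity in (\ref{VP}).

Assume (b), and put $U=VP+\Xi B$. By (\ref{Xi}) and (\ref{VP}), $(\lambda E-F)U=\Gamma W^\star P$ and $W_LU=\Lambda$. A constant row annihilating $W_L$ annihilates $\Lambda$, so it is zero. Thus $W_L$ is nonsingular, and (a) holds.

Assume (a), and put $U=W_L^{-1}\Lambda$. Consider the row which equals $(1,\lambda,\ldots,\lambda^{\eta_i})$ on the $i$th row block of the fourth group of $\lambda E-F$ and is zero elsewhere. It annihilates $\lambda E-F$, and its product with $\Gamma W^\star$ is $x_i^\sim$. Hence $N^\sim P=0$. By (\ref{VP}), $(\lambda E-F)(U-VP)=0$, so $U=VP+\Xi B$ for a rational $B$. Then $I_n=W\Theta_0U=GP+NB$.
\end{proof}

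\subsection{Matrix polynomial of arbitrary rank}

We call $(\Gamma,Z)$ \emph{admissible} for $(X,J)$ if $\Gamma\in\mathcal{S}_J$, the matrices $\Gamma$ and $W_L$ are nonsingular, and the orthogonality relations (\ref{orth}) hold. In that case we write
$$W_L^{-1}=[U_0,U_1,\ldots,U_{k-1}],\qquad U_j\in\K^{kn\times n},\qquad U_{-1}=U_k=0 .$$

\begin{theorem}\label{main}
Every $(\star,\epsilon_1,\epsilon_2)$-structured matrix polynomial (\ref{P}), regular or singular, has a standard pair. A pair $(X,J)$ is a standard pair of some structured polynomial (\ref{P}) if and only if an admissible $(\Gamma,Z)$ exists. The structured polynomials with the standard pair $(X,J)$ are precisely those whose coefficients are
\begin{equation}\label{coef}
A_j=U_0^\star\Theta_0^\star\Gamma^{-1}(EU_{j-1}-FU_j),\qquad j=0,1,\ldots,k,
\end{equation}
for an admissible $(\Gamma,Z)$. Moreover, $\Gamma$ is uniquely determined by $P(\lambda)$ and $(X,J)$:
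\begin{equation}\label{Ginv}
\Gamma_F^{-1}=\sum_{s+t\leq k-1}\epsilon^s(X_FJ_F^s)^\star A_{s+t+1}X_FJ_F^t,\qquad
\Gamma_\infty^{-1}=\sum_{s+t\leq k-1}\epsilon^s(X_\infty J_\infty^s)^\star A_{k-1-s-t}X_\infty J_\infty^t,
\end{equation}
where $s,t\geq0$.
\end{theorem}

\begin{proof}
Whenever $W_L$ is nonsingular, put $U(\lambda)=W_L^{-1}\Lambda=\sum_j\lambda^jU_j$. Then $W\Theta_jU(\lambda)=\lambda^jI_n$, and in particular $W\Theta_0U_0=I_n$. If $\Gamma$ is nonsingular as well, $U_0^\star\Theta_0^\star\Gamma^{-1}$ is therefore a left inverse of $\Gamma W^\star$. So (\ref{coef}) is a consequence of
\begin{equation}\label{key}
(\lambda E-F)U(\lambda)=\Gamma W^\star P(\lambda).
\end{equation}

(Necessity) Let $P$ be structured, and let $(X,J)$ be any complete pair for $P$. By Lemma \ref{lem-complete}(3), this includes all standard pairs. Apply Lemma \ref{lem-local} to $P$ and $(X_F,J_F)$ over $\K[\lambda]$, and denote the resulting matrices by $\Gamma_F$ and $G_F$. Apply it also to $Q$ and $(X_\infty,J_\infty)$ over $\cR_0$, with the signs $\epsilon^k\epsilon_1$ and $\epsilon^k\epsilon_2$, and denote the results by $\Gamma_\infty$ and $\widehat G$. This defines a nonsingular $\Gamma\in\mathcal{S}_J$. Put $G_\infty=\lambda^{-k}\widehat G(1/\lambda)$. Then $G_F$ and $G_\infty$ are structured, and
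$$G_F-R_F\ \text{is a polynomial},\qquad G_\infty-R_\infty=O(\lambda^{-k}),\qquad PG_FP=PG_\infty P=P.$$
Lemma \ref{lem-glue} with $L=P$ yields a $Z$ such that (\ref{orth}) holds and $PGP=P$. The columns of $I-GP$ thus lie in $\ker P$, so $GP+NB=I$ for some $B$. Also $N^\sim P=\epsilon_1(PN)^\sim=0$. By Lemma \ref{lem-link}, $W_L$ is nonsingular and (\ref{key}) holds. Hence $(\Gamma,Z)$ is admissible, and $P$ is given by (\ref{coef}).

This argument also shows that $X_L$ has full column rank for every complete pair. By Lemma \ref{lem-complete}(1), complete pairs are therefore standard pairs, and $P$ has one.

(Sufficiency) Let $(\Gamma,Z)$ be admissible, and put
\begin{equation}\label{Kmat}
K=\col(W\Omega_r)_{r=0}^{k-2}\in\K^{(k-1)n\times kn}.
\end{equation}
By (\ref{OE}), $KE$ and $KF$ are the first and the last $k-1$ block rows of $W_L$. Hence $K$ has full row rank and $K(\lambda E-F)U(\lambda)=0$. The kernel of $K$ has dimension $n$. By (\ref{orth}) it contains the $n$ independent columns of $\Gamma W^\star$, so they span it. Consequently (\ref{key}) holds for a polynomial $P$ of degree at most $k$, and its coefficients are (\ref{coef}).

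By Lemma \ref{lem-link}, $N$ has rank $p$, $P^\sim N=0$ and $GP+NB=I$. Multiplying the last equation on the left by $P^\sim$ gives $P^\sim GP=P^\sim$. Since $G$ is structured, applying $\sim$ yields
$$P=P^\sim G^\sim P=\epsilon_1P^\sim GP=\epsilon_1P^\sim .$$
So $P$ is structured and $PN=0$. The latter gives $\rank P\leq n-p$, while $GP+NB=I$ gives $\rank P\geq n-p$.

It remains to check the first two equations in (\ref{chains}). By (\ref{key}), for any matrices $w_0,\ldots,w_k$ of equal size with $n$ rows,
\begin{equation}\label{test}
\Gamma W^\star\sum_{j=0}^kA_jw_j=EW_L^{-1}\col(w_1,\ldots,w_k)-FW_L^{-1}\col(w_0,\ldots,w_{k-1}).
\end{equation}
Let $I_F$ and $I_\infty$ consist of the first $a$ and the next $b$ columns of $I_{kn}$. For $w_j=X_FJ_F^j$, the right side of (\ref{test}) is $EI_FJ_F-FI_F=0$. For $w_j=X_\infty J_\infty^{k-j}$, it is $EI_\infty-FI_\infty J_\infty=0$. As $\Gamma W^\star$ has full column rank, (\ref{chains}) follows. The columns of $X_L$ are among those of $W_L$, so $(X,J)$ is a standard pair of $P$.

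(Uniqueness) Let $P$ arise from an admissible $(\Gamma,Z)$, so that (\ref{key}) holds. The first two groups of rows of $U(\lambda)$ are then $(\lambda I-J_F)^{-1}\Gamma_FX_F^\star P$ and $(I-\lambda J_\infty)^{-1}\Gamma_\infty X_\infty^\star P$. Comparing coefficients, we get for $0\leq t\leq k-1$
$$I_F^TU_t=\sum_{s=0}^{k-1-t}J_F^s\Gamma_FX_F^\star A_{s+t+1},\qquad
I_\infty^TU_{k-1-t}=\sum_{s=0}^{k-1-t}J_\infty^s\Gamma_\infty X_\infty^\star A_{k-1-s-t}.$$
The first two diagonal blocks of $W_L^{-1}W_L=I$ read
$$\sum_{t=0}^{k-1}I_F^TU_tX_FJ_F^t=I_a,\qquad \sum_{t=0}^{k-1}I_\infty^TU_{k-1-t}X_\infty J_\infty^t=I_b .$$
Substituting, and moving $\Gamma_F$ and $\Gamma_\infty$ to the left by (\ref{SJ}), we obtain (\ref{Ginv}).
\end{proof}

We call $\Gamma$ the \emph{parameter matrix} of $P(\lambda)$ for $(X,J)$. Since standard pairs are complete, the polynomial (\ref{coef}) has the finite elementary divisors of $J_F$, infinite elementary divisors given by the Jordan blocks of $J_\infty$, and left and right minimal indices $\eta_1,\ldots,\eta_p$. The decomposition also has a resolvent form.

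\begin{corollary}\label{cor-res}
For admissible $(\Gamma,Z)$, the polynomial (\ref{coef}) satisfies $PGP=P$ and can be written as
\begin{equation}\label{border}
P(\lambda)=[I_n,\ 0]\begin{bmatrix}G&N\\ N^\sim&0\end{bmatrix}^{-1}\begin{bmatrix}I_n\\0\end{bmatrix}.
\end{equation}
In particular, if $p=0$, then
\begin{equation}\label{res}
P(\lambda)^{-1}=X_F(\lambda I-J_F)^{-1}\Gamma_FX_F^\star+X_\infty J_\infty^{k-1}(I-\lambda J_\infty)^{-1}\Gamma_\infty X_\infty^\star .
\end{equation}
\end{corollary}

\begin{proof}
From $GP+NB=I$ and $PN=0$ we get $PGP=P$. Suppose that $Gv+Nw=0$ and $N^\sim v=0$. The kernel of $N^\sim$ is the column space of $P$, so $v=PGv=-PNw=0$, and then $w=0$. Thus the bordered matrix is invertible. By Lemma \ref{lem-link}(b) it maps $\col(P,B)$ to $\col(I_n,0)$, which gives (\ref{border}). If $p=0$, then $G=R_F+[R_\infty]_+$, and this is the right side of (\ref{res}).
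\end{proof}

\begin{remark}(Recovery of results in \cite{ZYL})
If $A_k$ is nonsingular, then $p=b=0$, the parameter $Z$ is absent, $W=X$, and $\Theta_j$ and $\Omega_j$ are the powers of $J=J_F$. So (\ref{SJ}) and (\ref{orth}) become (\ref{old}), and (\ref{res}) gives $P^{-1}=\sum_{s\geq k-1}\lambda^{-s-1}XJ^s\Gamma X^\star$. The coefficients of $\lambda^0$ and $\lambda^{j-k}$ in $PP^{-1}=I$ yield
$$A_k=(XJ^{k-1}\Gamma X^\star)^{-1},\qquad A_j=-\sum_{i=j+1}^kA_iXJ^{k-j+i-1}\Gamma X^\star A_k\quad(0\leq j<k).$$
This is \cite[Theorem 2.2]{ZYL}, which contains the decompositions of \cite{CX,JW}. The case of nonsingular $A_0$ is the same statement for $Q(\lambda)$.
\end{remark}

\begin{remark}(Palindromic polynomials)
The Cayley transformation \cite{MMMM}
$$B(z)=\sum_{j=0}^kz^jB_j\ \longmapsto\ P(\lambda)=\sum_{j=0}^k(1+\lambda)^j(1-\lambda)^{k-j}B_j$$
is a bijection from the polynomials with $B_{k-j}^\star=\sigma B_j$, where $\sigma=\pm1$, onto the $(\star,\sigma,-\sigma)$-structured polynomials. Its inverse is $B(z)=\bigl(\frac{z+1}{2}\bigr)^kP\bigl(\frac{z-1}{z+1}\bigr)$. Since Theorem \ref{main} puts no restriction on $P$, it parametrizes all palindromic and antipalindromic polynomials with $k\geq2$. This includes the $T$-(anti)palindromic polynomials of even degree having both $1$ and $-1$ as eigenvalues, which form the exceptional case in \cite{AT}.
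\end{remark}

\begin{example}\label{ex}
Consider the real symmetric class with $n=3$ and $k=2$. Take $a=b=p=\eta_1=1$ and
$$J_F=J_\infty=0,\qquad X_F=X_\infty=e_3,\qquad x_1(\lambda)=e_1+\lambda e_2 .$$
With $C=[z_{1,0},z_{1,1},0]$, the relation (\ref{orth}) reads $(\Gamma_F-\Gamma_\infty)e_3e_3^T+C+C^T=0$. Its solutions are $\Gamma_F=\Gamma_\infty=\gamma$, $z_{1,0}=-te_2$ and $z_{1,1}=te_1$. Then
$$W_L=\begin{bmatrix}e_3&0&e_1&e_2&0&-te_2\\ 0&e_3&0&e_1&e_2&te_1\end{bmatrix},$$
and the parameters are admissible exactly when $\gamma t\neq0$. By Theorem \ref{main}, the symmetric quadratics with this standard pair are
$$P(\lambda)=\diag\left(\frac1{2t}\begin{bmatrix}\lambda^2&-\lambda\\-\lambda&1\end{bmatrix},\ \frac{\lambda}{\gamma}\right).$$
The number $t$ cannot be read off from $(X,J,\Gamma)$.
\end{example}

\section{Structures of the parameters $\Gamma$ and $Z$}

We now describe how $\Gamma$ depends on the standard pair, what $Z$ contributes, and whether any of the orthogonality relations is redundant. The rank of $P(\lambda)$ remains arbitrary.

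\subsection{The structure of $\Gamma$}

\begin{theorem}\label{thm-gamma}
Let $(X,J)$ and $(X',J')$ be standard pairs of the same structured polynomial, with parameter matrices $\Gamma$ and $\Gamma'$. Then there are nonsingular matrices $T_F$ and $T_\infty$ such that
\begin{equation}\label{cong}
J'_\nu=T_\nu^{-1}J_\nu T_\nu,\qquad (\Gamma'_\nu)^{-1}=T_\nu^\star\Gamma_\nu^{-1}T_\nu,\qquad \nu\in\{F,\infty\}.
\end{equation}
Conversely, for all nonsingular $T_F$ and $T_\infty$ of orders $a$ and $b$, some standard pair $(X',J')$ satisfies (\ref{cong}).
\end{theorem}

\begin{proof}
Put $B=X_F(\lambda I-J_F)^{-1}$ and $B'=X'_F(\lambda I-J'_F)^{-1}$. By Lemma \ref{lem-complete}(3), the columns of each give a basis of the zero module of $P$. So there is a nonsingular $T_F$ such that the columns of $B'-BT_F$ lie in $\K[\lambda]^n+\ker P$. As $J_F$ and $J'_F$ represent multiplication by $\lambda$ in these bases, $J'_F=T_F^{-1}J_FT_F$.

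The matrices $PB$ and $B^\sim P$ are polynomials, and hence so is $(B')^\sim PB'-T_F^\star B^\sim PBT_F$. By (\ref{Ginv}), the coefficient of $\lambda^{-1}$ in $B^\sim PB$ is $\epsilon\Gamma_F^{-1}$, and likewise for $B'$. This proves (\ref{cong}) for $\nu=F$. For $\nu=\infty$ use $Q$, the ring $\cR_0$ and the residue at $0$.

For the converse, replace $(X_\nu,J_\nu)$ by $(X_\nu T_\nu,T_\nu^{-1}J_\nu T_\nu)$. Definition \ref{def} is still satisfied, and (\ref{Ginv}) gives (\ref{cong}).
\end{proof}

Thus $P(\lambda)$ determines the regular pencils $\Gamma_\nu^{-1}(\lambda I-J_\nu)$ exactly up to congruence. They may therefore be taken in the classical canonical forms \cite{Thompson,LR}, even when $P(\lambda)$ is singular. For example, let $P(\lambda)$ be complex Hermitian with only semi-simple finite and infinite eigenvalues. Then the standard pair can be chosen with $J_F$ diagonal, $J_\infty=0$, and
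$$\Gamma_F=\diag\left(\begin{bmatrix}0&I\\ I&0\end{bmatrix},\pm1,\ldots,\pm1\right),\qquad \Gamma_\infty=\diag(\pm1,\ldots,\pm1).$$

\subsection{The freedom carried by $Z$}

Let $(X,J)$ be a pair such that $X_L$ has full column rank. By Lemma \ref{lem-complete}(2), $N$ has rank $p$. Let the $n-p$ rows of $L(\lambda)$ be a minimal basis of the left null space of $N$, with degrees $d_1,\ldots,d_{n-p}$. Factorizations of unstructured polynomials through such bases are studied in \cite{DmDV}. For $\Gamma\in\mathcal{S}_J$ put
$$\Psi=(\psi_{ij})=L(R_F-R_\infty)L^\sim,\qquad \Sigma=LR_FL^\sim-[\Psi]_+ .$$
Neither matrix involves $Z$. Define the real vector space
$$\mathcal{D}=\bigl\{D\in\K[\lambda]^{(n-p)\times(n-p)}:\ D^\sim=\epsilon_1D,\ \deg D_{ij}\leq d_i+d_j-k\bigr\},$$
where a negative bound means that $D_{ij}=0$.

\begin{theorem}\label{thm-Z}
Suppose that $X_L$ has full column rank and that $\Gamma\in\mathcal{S}_J$ is nonsingular. The relations (\ref{orth}) have a solution $Z$ if and only if
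\begin{equation}\label{cond}
\psi_{ij}-[\psi_{ij}]_+=O(\lambda^{d_i+d_j-k})\qquad\text{whenever }d_i+d_j\leq k-2 .
\end{equation}
In this case, the structured polynomials (\ref{P}) with standard pair $(X,J)$ and parameter matrix $\Gamma$ are precisely
\begin{equation}\label{family}
P=L^\sim(\Sigma+D)^{-1}L,\qquad D\in\mathcal{D},\quad \Sigma+D\ \text{invertible over }\K(\lambda),
\end{equation}
and different $D$ give different polynomials.
\end{theorem}

\begin{proof}
Suppose that $Z$ solves (\ref{orth}). Since $LN=0$, we have
$$\Psi=L\Phi L^\sim=L[\Phi]_+L^\sim+\Psi',\qquad \Psi'=L(\Phi-[\Phi]_+)L^\sim .$$
By (\ref{gap}), $\Psi'_{ij}=O(\lambda^{d_i+d_j-k})$. This gives (\ref{cond}). It also shows that $D=[\Psi']_+=[\Psi]_+-L[\Phi]_+L^\sim$ lies in $\mathcal{D}$, and
\begin{equation}\label{LGL}
LGL^\sim=\Sigma+D .
\end{equation}

Conversely, assume (\ref{cond}) and let $D\in\mathcal{D}$ be arbitrary. Put $\Psi_1=[\Psi]_+-D$ and $\Psi_2=\Psi-\Psi_1$. Both are structured, and $\Psi_1$ is a polynomial. Moreover $(\Psi_2)_{ij}=O(\lambda^{d_i+d_j-k})$ for all $i,j$. Indeed, for $d_i+d_j\leq k-2$ this is (\ref{cond}), and otherwise it follows from the degree bound on $D$.

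As $L$ is a minimal basis, it has a polynomial right inverse $C_1$. Also $\diag(\lambda^{-d_i})L$ is proper and has full row rank at infinity, so it has a proper right inverse. Hence $L$ has a right inverse $C_2$ whose $j$th column is $O(\lambda^{-d_j})$. The matrices
$$G_F=R_F-C_1\Psi_1C_1^\sim,\qquad G_\infty=R_\infty+C_2\Psi_2C_2^\sim$$
satisfy the hypotheses of Lemma \ref{lem-glue}, with $LG_FL^\sim=LG_\infty L^\sim=\Sigma+D$. So some $Z$ satisfies both (\ref{orth}) and (\ref{LGL}).

Finally, let $Z$ and $D$ satisfy (\ref{orth}) and (\ref{LGL}). If $(\Gamma,Z)$ is admissible, its polynomial has $PN=0$ and $N^\sim P=0$, so $P=L^\sim P_0L$ for some $P_0$. From $GP+NB=I$ we get $LGP=L$, and hence $(\Sigma+D)P_0=I$. Thus $P$ has the form (\ref{family}).

If, on the other hand, $\Sigma+D$ is invertible, define $P$ by (\ref{family}). Then $N^\sim P=0$ and $L(I-GP)=0$, so Lemma \ref{lem-link}(b) holds. Therefore $W_L$ is nonsingular and (\ref{key}) holds. So $(\Gamma,Z)$ is admissible, and $P$ is the polynomial (\ref{coef}). The description (\ref{family}) now follows from Theorem \ref{main}. Since $L$ has full row rank, $P$ determines $D$.
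\end{proof}

\begin{corollary}
A structured polynomial is the only one with its data $(X,J,\Gamma)$ if and only if $\mathcal{D}=\{0\}$. This holds if $2d_i<k$ for all $i$, and in particular for regular polynomials. When $\epsilon_1=1$, it holds only if $2d_i<k$ for all $i$.
\end{corollary}

\begin{proof}
Let the polynomial correspond to $D_0$ in (\ref{family}), and let $D\in\mathcal{D}$. Then $\det(\Sigma+D_0+tD)$ is a nonzero polynomial in $t$ over $\K(\lambda)$. So all but finitely many real $t$ are allowed in (\ref{family}), which proves the first claim. If $2d_i<k$ for all $i$, all the degree bounds in $\mathcal{D}$ are negative. For $p=0$ we may take $L=I$. If $\epsilon_1=1$ and $2d_i\geq k$, then $e_ie_i^T\in\mathcal{D}$.
\end{proof}

In Example \ref{ex} we have $(d_1,d_2)=(1,0)$. Condition (\ref{cond}) says that $\Gamma_F=\Gamma_\infty$, and $\mathcal{D}$ is the line which carries $t$. At the other extreme, if $2d_i\geq k-1$ for all $i$, then (\ref{cond}) is empty. The relations (\ref{orth}) can then be solved for every nonsingular $\Gamma\in\mathcal{S}_J$.

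\subsection{Independence of the orthogonality relations}

For $0\leq r\leq k-2$, let $\mathcal{H}_r=\{B\in\K^{n\times n}:B^\star=\epsilon_2\epsilon^rB\}$.

\begin{theorem}\label{thm-indep}
Fix $J$ and a nonsingular $\Gamma\in\mathcal{S}_J$. The map
$$\K^{n\times kn}\to\mathcal{H}_0\times\cdots\times\mathcal{H}_{k-2},\qquad W\mapsto(W\Omega_r\Gamma W^\star)_{r=0}^{k-2},$$
has a surjective real derivative at every $W$ for which $W_L$ is nonsingular. Hence the set of matrices $W=[X,Z]$ such that $(\Gamma,Z)$ is admissible for $(X,J)$ is either empty or a smooth manifold of real codimension $\sum_r\dim_{\mathbb{R}}\mathcal{H}_r$.
\end{theorem}

\begin{proof}
By (\ref{SJ}) and the identity $S_{\eta_i+1}^{r,k-2}\Delta_{\eta_i+k-1}=\epsilon^r\Delta_{\eta_i+1}S_{\eta_i+1}^{r,k-2}$, we have $(\Omega_r\Gamma)^\star=\epsilon_2\epsilon^r\Omega_r\Gamma$. So the map takes values in the stated space. Its derivative in the direction $\dot W$ is
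$$(B_r+\epsilon_2\epsilon^rB_r^\star)_{r=0}^{k-2},\qquad \col(B_r)_{r=0}^{k-2}=K\Gamma\dot W^\star,$$
with $K$ as in (\ref{Kmat}). When $W_L$ is nonsingular, $K$ has full row rank by (\ref{OE}). The matrices $B_r$ can therefore be chosen arbitrarily, and the derivative is surjective. The last assertion follows from the implicit function theorem.
\end{proof}

For $\K=\mathbb{C}$ and $\star=H$, for instance, this manifold has real dimension $(k+1)n^2$ whenever it is not empty, regardless of the rank and the eigenstructure. The question of which $(J,\Gamma)$ make it nonempty is not addressed here.

\section{Conclusions}

The spectral decomposition of $(\star,\epsilon_1,\epsilon_2)$-structured matrix polynomials needs neither an invertible coefficient nor regularity. Once a minimal basis is added to the standard pair and the chains $Z$ are added to the parameters, the data again form an $n\times kn$ matrix subject to $k-1$ orthogonality relations, and Theorem \ref{main} recovers all coefficients from it. The parameter matrix $\Gamma$ is unique for a given polynomial and pair, and it can be put in the classical canonical forms by Theorem \ref{thm-gamma}. The additional freedom of the singular case is described by the space $\mathcal{D}$ of Theorem \ref{thm-Z}, and Theorem \ref{thm-indep} shows that the orthogonality relations are independent.

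\end{document}
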